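# Quotient Nodes Subsume Squaring in Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared circuits, sum-of-squares circuits and Born machines use negative or complex parameters, and can be exponentially more succinct than Sum-Product Networks. We prove that this advantage vanishes once positive circuits may divide. The network polynomial of any such model with rational parameters is computed *exactly* by a polynomial-size circuit of sums, products, quotients and positive constants. No assumption is made on the support of the distribution, so the result includes zeros that arise from cancellation. The new circuit answers every marginal and soft-evidence query in one pass, without subtracting.

## 1 Introduction

Squared circuits are tractable generative models that define a probability as the square of a circuit with signed weights (Loconte et al., 2024). They belong to a larger family that includes tensor-network Born machines (Han et al., 2018), locally purified states (Glasser et al., 2019), positive semidefinite and sum-of-squares circuits (Sladek et al., 2023; Loconte et al., 2025), and positive unital circuits (Zuidberg Dos Martires, 2025). The theoretical case for the family is that its members can be exponentially smaller than any Sum-Product Network (SPN) for the same distribution (Loconte et al., 2025; Gonçalves and Zuidberg Dos Mártires, 2026).

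These separations compare against positive circuits that only add and multiply. Sharir and Shashua (2018) found another way past the limits of SPNs. They kept all weights positive, allowed overlapping products, and restored normalization with quotient nodes that compute conditional probabilities. This raises the question of whether the succinctness of squared models needs negative numbers at all.

The question is an instance of Problem 1.1 of Fomin et al. (2016), which asks when subtraction can be removed from a circuit that may divide. They showed that removal can cost an exponential factor, and that it is cheap for Schur functions and spanning trees. To our knowledge, the answer was unknown for squared models, even for matrix product states.

In this paper we show that removal has polynomial cost for the whole family. We use quotients as conditional probabilities that route mass, according to the evidence, among a few slots at each node. The routing supplies coordinates in which cancellation is bounded. Further quotients then remove the bounded cancellation exactly.

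Sec. 2 defines the two kinds of circuits. Sec. 3 develops tools for handling signed quantities with positive nodes, and sec. 4 states the simulation theorem. Sec. 5 discusses related work and limitations. Complete proofs are in app. A.

## 2 Preliminaries

The *network polynomial* of an unnormalized distribution $p$ on finite-valued variables is $f(\mathbf z)=\sum_{\mathbf x}p(\mathbf x)\prod_i z_{i,x_i}$ (Darwiche, 2003). Its values at $0/1$ inputs are the marginals of $p$. Its values at general nonnegative inputs are the probabilities of soft evidence.

**Definition 1.** A *quotient circuit* has variables and positive constants at its leaves, and binary sum, product and quotient nodes. It computes $f$ if its output equals $f$ as a rational function.

**Definition 2.** A *PSD circuit* assigns a square matrix $X_v$ to each node of a directed acyclic graph. A leaf is a variable, viewed as a $1\times1$ matrix. An internal node $v$ with children $u,w$ computes
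$$X_v=A_v(X_u\circ X_w)A_v^\top ,$$
where $A_v$ is an integer matrix and $\circ$ is the direct sum $\oplus$ or the Kronecker product $\otimes$. The root is $1\times1$.

The *size* $s$ is the bit length of the description, with all matrices written out. The *height* $h_v$ is $1$ at a leaf, $\max(h_u,h_w)+1$ for $\oplus$, and $h_u+h_w+1$ for $\otimes$. We write $h$ for the height of the root.

For a decomposable circuit, $h$ is at most the number of nodes times the number of random variables. Rational matrices are covered by clearing denominators, which multiplies the bit length by a polynomial in $s+h$.

The models of sec. 1 are decomposable PSD circuits. A tree tensor network, or a structured-decomposable signed circuit, computes vectors $\phi_v=A_v(\phi_u\otimes\phi_w)$. The matrices $X_v=\sum_{\mathbf x}\phi_v\phi_v^\top\prod_i z_{i,x_i}$, summed over the scope of $v$, then obey def. 2, and the root is the network polynomial of the square. Sums of squares, and maps $X\mapsto\sum_jB_jXB_j^\top$ given by their Kraus operators, use $\oplus$ nodes. Complex vectors are split into real and imaginary parts, on which complex multiplication is bilinear.

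Throughout, "polynomial" means polynomial in $s+h$. The letter $C$ denotes a *small* constant, at most $2^{\mathrm{poly}}$. The letter $K$ denotes a *large* constant, at most $2^{2^{\mathrm{poly}}}$. Their values may change between occurrences.

We use one external fact. The coefficients of the characteristic polynomial, including the determinant, have $\{+,-,\times\}$ circuits of polynomial size and formal degree, with constants $\pm1$ (Mahajan and Vinay, 1997).

## 3 Signed Computation with Positive Nodes

We build a single quotient circuit, adding nodes as needed.

**Definition 3.** A rational function is *available* if it is zero or is computed by a node already built. We write $a\trianglelefteq b$ if $b-a$ is available, and $|a|\trianglelefteq u$ if both $u+a$ and $u-a$ are available. These relations are called *certificates*. The *soft minimum* is $u\sqcap v=uv/(u+v)$, with $0\sqcap0=0$.

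The signed function $a$ is never computed itself. Our goal is to make $f$ available.

**Lemma 1.** *The relation $\trianglelefteq$ is transitive, and is preserved by addition and by multiplication with available functions. For available $u,v,u_i$, the following hold at constant cost unless stated otherwise.*

- *(a) $u^2\trianglelefteq v^2$ implies $u\trianglelefteq v$.*
- *(b) $|a|\trianglelefteq u$ and $|b|\trianglelefteq v$ imply $|a\pm b|\trianglelefteq u+v$ and $|ab|\trianglelefteq uv$.*
- *(c) $u\sqcap v\trianglelefteq u$. If $|a|\trianglelefteq u$ and $|a|\trianglelefteq v$, then $|a|\trianglelefteq2(u\sqcap v)$.*
- *(d) $uv\trianglelefteq u^2+v^2$. For $N$ a power of two, $(\sum_{i\le J}u_i)^N\trianglelefteq(2J)^N\sum_iu_i^N$, at cost $O(J^2\log N)$.*
- *(e) If $|a|\trianglelefteq u$, then $a^2+\epsilon u^2$ is available at cost $O(\log(1/\epsilon))$.*

See app. A.1 for the proof.

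### 3.1 Balanced Circuits

Part (e) provides squares up to an exponentially small slack. This extends to whole circuits, provided that we know the scale of each coordinate.

**Definition 4.** In a *balanced circuit*, each node holds a symmetric matrix $Z$ of rational functions, and each coordinate $i$ has a nonzero available weight $\omega_i$. A leaf is the $1\times1$ matrix $Z=\omega$. The operations are:

1. $\oplus$, which concatenates weights, and $\otimes$, which multiplies them.
2. Multiplication by a scalar $\alpha$ with $0\trianglelefteq\alpha\trianglelefteq1$, which keeps the weights.
3. $Z=TZ'T^\top$, where $|T_{ij}|\trianglelefteq C$ and $|T_{ij}|\trianglelefteq C\omega_i/\omega'_j$.

Height is defined as before, with unary operations adding one.

**Proposition 1.** *Suppose that a balanced circuit has polynomially many nodes, polynomial dimensions and polynomial height, and let $\epsilon\ge2^{-\mathrm{poly}}$. For any $1\times1$ node $Z$ of weight $\omega$, the function $Z+\epsilon\omega$ can be made available at polynomial cost.*

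*Proof Sketch.* We keep each matrix, plus a small diagonal, as a short sum of rank-one terms. After each operation, a Cholesky factorization shortens the sum. Its pivots are sums of squares with slack, so lemma 1(e) applies. See app. A.2. ∎

### 3.2 Reasoning by Cases

To remove the slack we must find the true scale of $f$, which depends discretely on the evidence. Quotient circuits cannot branch, but their certificates can be built by case analysis.

A *derivation* is a sequence of statements $|a|\lesssim u$ with $u$ available, read as "$a=O(u)$". For available functions we drop the bars, and we write $u\approx v$ for a bound in both directions.

A *condition* is formed from inequalities between available functions using "and" and "or". We encode it as one statement $\varphi\lesssim1$, with $u/v$ for $u\lesssim v$, addition for "and", and $\sqcap$ for "or".

The permitted steps are:

1. Import a certificate $|a|\trianglelefteq Ku$.
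2. Use transitivity or lemma 1(a)–(c), ignoring constant factors.
3. Given "$\varphi_1$ or $\varphi_2$", derive the same statement under each assumption, and conclude it.
4. Pass from statements $|a_i|\lesssim u$ to $|b|\lesssim u$, provided that a polynomial-cost construction turns certificates $|a_i|\trianglelefteq u'$ into $|b|\trianglelefteq Cu'$ for every available $u'$.

**Lemma 2.** *If $|a|\lesssim u$ has a derivation of polynomial length, counting all branches, then $|a|\trianglelefteq Ku$ can be certified at polynomial cost.*

See app. A.3 for the proof. By lemma 1(d), "$u\lesssim v$ or $v\lesssim u$" is derivable. Hence the pair $(u+v,\,u\sqcap v)$ is $\approx(u,v)$ or $\approx(v,u)$, and it is in decreasing order. Bubble sort with this comparator therefore *sorts* a list: it is derivable that the outputs decrease and that each input is $\approx$ some output.

### 3.3 Soft Bits and Ranks

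A *soft bit* is a function $b$ such that $b$ and $\bar b=1-b$ are available. Its *error* is $b\bar b$. The basic example is the conditional probability $u/(u+v)$. A *soft integer* is the output of a $\{+,-,\times\}$ circuit, of polynomial size and formal degree, whose inputs are soft bits (including the constant $1$).

**Lemma 3.** *Every soft integer $a$ satisfies $|a|\trianglelefteq C$, and has an associated soft bit $\chi(a)$ and function $a^*$ with $|a^*|\trianglelefteq1$. If the errors of the input bits are $\trianglelefteq\gamma$, then at polynomial cost:*

- *(a) The error of $\chi(a)$ is $\trianglelefteq C\gamma$. Also $|a|\trianglelefteq C\chi(a)$ and $|aa^*-\chi(a)|\trianglelefteq C\gamma$.*
- *(b) If $a+\frac12+\gamma$ is available, then $\chi(a)-C\gamma\trianglelefteq a$.*
- *(c) Let the matrix $W$ and the vector $y$ consist of such soft integers, with $W$ computed by a circuit as in proposition 1 whose weights are all $1$. If $|y^\top Wy|\trianglelefteq\gamma$, then $|Wy|\trianglelefteq C\gamma$ entrywise.*

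Thus $\chi(a)$ tests whether $a\ne0$, and $a^*$ acts as an inverse. See app. A.4 for the proof.

Now consider a derivation in which the input bits have errors $\lesssim\gamma$. Call $a$ *bounded* if $|a|\lesssim1$, and write $a\equiv b$ for $|a-b|\lesssim\gamma$. Congruences between bounded functions can be added and multiplied. A bit with error $\lesssim\gamma$ is $\equiv0$ or $\equiv1$.

For a $d\times d$ matrix $G$, define $e_k(G)$ and $q_k(G)$ by
$$\det(I+tG)=\sum_ke_kt^k,\qquad q_0=I,\qquad q_k=e_kI-Gq_{k-1}.$$
A symmetric matrix of soft integers *has rank $r$* if $\chi(e_r)\equiv1$ and $\chi(e_i)\equiv0$ for all $i>r$. One of the cases $r=0,\dots,d$ always holds.

**Lemma 4.** *Every symmetric matrix $S$ of soft integers has a bounded matrix $S^\sharp$ with $SS^\sharp S\equiv S$. For bounded $G$, write $G\sqsubseteq S$ if $G\equiv SS^\sharp G$, or equivalently if $G\equiv SB$ for some bounded $B$. When $S$ has rank $r$, the following have polynomial-length derivations.*

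- *(a) If $G\sqsubseteq S$ is square, then $q_k(G)S\equiv0$ for all $k\ge r$.*
- *(b) If $G\sqsubseteq S$ is a symmetric matrix of soft integers, then its rank is at most $r$. If its rank is $r$, then $S\sqsubseteq G$.*
- *(c) If $S=UWU^\top$, with $U$ integer and $W$ as in lemma 3(c), then $UW\sqsubseteq S$.*

See app. A.5 for the proof.

## 4 Analysis of Expressive Efficiency

The main obstacle appears already for $p(\mathbf x,\mathbf y)=(1-\sum_ix_iy_i)^2$. When the evidence concentrates on a zero of $p$, the value of $f$ is arbitrarily smaller than the terms that cancel. No fixed slack relative to those terms can be absorbed. The following theorem overcomes this for every PSD circuit.

**Theorem 1.** *Every nonzero polynomial computed by a PSD circuit of size $s$ and height $h$ is computed by a quotient circuit of size $(s+h)^{O(1)}$.*

*Proof Sketch.* At each node we compute *levels*, which play the role of the eigenvalues of $X_v$. Their *candidates* are the levels of the children, or products of those levels. Soft rank tests decide which candidates survive.

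Conditional probabilities then route the candidates into one slot per level. The slot matrices provide coordinates in which the circuit is balanced, with a root weight $\omega$ that is within a small constant of $f$. The routing also splits off an explicit part of $f$ that is large enough to pay for the slack in proposition 1.

This yields an available function $g$ for which $gf$ is also available. One last quotient gives $f$. See app. A.6. ∎

**Corollary 1.** *Let $p$ be given by any of the models described in sec. 2, with rational or Gaussian rational parameters. Its network polynomial has a quotient circuit whose size $S$ is polynomial in the description of the model. Moreover:*

1. *Every marginal and soft-evidence query is answered with $O(S)$ arithmetic operations.*
2. *On positive inputs, floating-point evaluation with unbounded exponents and $S+\log_2(1/\epsilon)+O(1)$ significant bits has relative error at most $\epsilon$, however unlikely the evidence.*

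*Proof.* The size bound is theorem 1. For item 1, replace zero inputs by a symbol $t\to0^+$, and store at each node only its leading term $ct^e$. All coefficients are positive, so leading terms never cancel. The answer is $c$ if $e=0$ at the root, and $0$ otherwise.

For item 2, suppose that each rounding changes a logarithm by at most $\delta$. The logarithmic error of a node is then at most $\delta$ plus twice the largest error of its children. At the root it is at most $2^{S+1}\delta$. ∎

## 5 Discussion and Related Works

Theorem 1 shows that the exponential advantage of squaring over positive circuits depends on forbidding division. The quotient node comes from Sharir and Shashua (2018), whose model was extended by Zuidberg Dos Martires (2024). Those works obtain tractability from structural conditions, and support the marginals that respect a variable order. Our circuits need not meet those conditions. They support all marginals because they compute the network polynomial itself.

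The closest exact simulations that we know are those of Fomin et al. (2016) for Schur functions and spanning trees, and of Hertrich et al. (2026) for regular matroids. They rely on special identities, namely cluster and star-mesh transformations. Theorem 1 applies to arbitrary integer matrices and needs no such identity. Recent work also studies the tropical counterpart of division (for example, Black et al., 2026). That setting retains only the orders of magnitude of a polynomial.

Several of our tools have precedents:

- Storing $u\pm a$ in place of $a$ is in the spirit of Valiant (1980) and Hrubeš (2020). The latter computes $\epsilon f$ monotonically after adding a dominating polynomial. Here nothing is added.
- Lemma 1(e) is Graeffe's root squaring, applied to classical multipliers such as $x^2-xy+y^2=(x^3+y^3)/(x+y)$.
- Binary arithmetic inside positivity certificates is used by Alekseev et al. (2020).
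- Keeping a greedy basis at each node is the basis isolation of Agrawal et al. (2015).
- Making decisions inside the gaps of a sorted list recalls Lovász (1983), and separating scales recalls Frank and Tardos (1987).

Our polynomial has high degree, and we do not propose the construction as a practical algorithm. Three questions remain:

1. **Real parameters:** can the size be made independent of the bit length?
2. **Formal degree:** the construction uses repeated squaring. Is exponential formal degree necessary?
3. **Learning:** is there a small trainable family of quotient circuits that contains the squared models?

## A Deferred Proofs

### A.1 Proof of Lemma 1

The opening claims and the rule for sums are immediate, as are the cases in which a denominator below is zero. The following identities give (a)–(c) and the first part of (d):
$$v-u=\frac{v^2-u^2}{v+u},\qquad 2(uv\pm ab)=(u+a)(v\pm b)+(u-a)(v\mp b),$$
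$$u-u\sqcap v=\frac{u^2}{u+v},\qquad 2(u\sqcap v)\pm a=\frac{v(u\pm a)+u(v\pm a)}{u+v},\qquad u^2-uv+v^2=\frac{u^3+v^3}{u+v}.$$
Summing the last one over pairs gives $(\sum u_i)^2\trianglelefteq2J\sum u_i^2$. Iterating this proves (d).

For (e), put $Q_\delta(x,y)=(x-y)^2+\delta xy$. Then $Q_2=x^2+y^2$, and for $0<\delta\le1$,
$$Q_\delta(x,y)=\frac{Q_{2\delta}(x^2,y^2)+\delta(2-\delta)x^2y^2}{x^2+(2-\delta)xy+y^2}.$$
So for $\delta=2^{-j}\le\epsilon$, the function $Q_\delta(u+a,u-a)=(4-\delta)a^2+\delta u^2$ is available at cost $O(j)$. Divide by $4-\delta$ and add the remaining multiple of $u^2$. ∎

### A.2 Proof of Proposition 1

Let $D$ bound all dimensions, let $\Lambda=\operatorname{diag}(\omega_i)$, and assume $\epsilon\le1$. Induction with lemma 1(b) gives
$$|Z_{ij}|\trianglelefteq C_0\omega_i$$
at every node, where $C_0=(DC)^{2\cdot\text{height}}$. By symmetry the same bound holds with $\omega_j$.

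A *$B$-term* is a matrix $wyy^\top$ with $w$ available, $|y_i|\trianglelefteq B$ and $|wy_i|\trianglelefteq B\omega_i$. We prove by induction that $Z+\epsilon_Z\Lambda$ is a sum of at most $D$ $C_1$-terms. Here $\epsilon_0\le\epsilon_Z\le\epsilon$, and $C_1$ is a small constant that depends only on $D$, $C_0$ and $\epsilon_0$. At the leaves take $\epsilon_Z=\epsilon_0$.

**A longer sum.** Apply the operation of a node to the representations of its children. This writes $Z+R$ as a sum of polynomially many terms, with a constant polynomial in $D,C,C_1$. The symmetric error $R$ satisfies $|R_{ij}|\trianglelefteq\epsilon'\omega_i$. Here $\epsilon'$ is $C_2$ times the largest slack of a child, and $C_2\ge1$ depends only on $D,C,C_0$.

For $i<j$ put $\mu_{ij}=2\epsilon'(\omega_i\sqcap\omega_j)$, so that $|R_{ij}|\trianglelefteq\mu_{ij}$. The matrix $2D\epsilon'\Lambda-R$ is the sum of the terms
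$$\tfrac12(\mu_{ij}\mp R_{ij})(\mathbf e_i\pm\mathbf e_j)(\mathbf e_i\pm\mathbf e_j)^\top$$
and a diagonal matrix with available entries $\trianglelefteq(2D+1)\epsilon'\omega_i$. Set $\epsilon_Z=4D\epsilon'$. Then $Z'=Z+\epsilon_Z\Lambda$ equals $\frac12\epsilon_Z\Lambda$ plus polynomially many terms with small constants.

**Shortening the sum.** Divide each row of $Z'$ by its weight and apply lemma 1(b) to a determinant circuit. Every minor of $Z'$ is thereby certified to be at most $C_3$ times the product of its row weights, in absolute value. The same holds for its column weights. The constant $C_3$ depends only on $D$ and $C_0$.

Let $\Delta_k$ be the leading principal minors, and let $p_k=\Delta_k/\Delta_{k-1}$. We certify $\frac14\epsilon_Z\omega_k\trianglelefteq p_k$ by induction on $k$.

Let $x$ be supported on the first $k$ coordinates, with $x_k=1$ and $(Z'x)_i=0$ for $i<k$. Then $p_k=x^\top Z'x$. By Cramer's rule and the lower bound on $\Delta_{k-1}$, we have $|x_i|\trianglelefteq C$ and $|x_i|\trianglelefteq C\omega_k/\omega_i$. For each nonzero term $wyy^\top$ it follows that
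$$|x^\top y|\trianglelefteq u:=C\,(1\sqcap\omega_k/w),\qquad wu^2\trianglelefteq C^2\omega_k .$$
By lemma 1(e), $w(x^\top y)^2+\delta\omega_k$ is available for any $\delta\ge2^{-\mathrm{poly}}$. The same applies to the summands $\frac12\epsilon_Z\omega_ix_i^2$ with $i<k$. The summand with $i=k$ is exactly $\frac12\epsilon_Z\omega_k$. Choosing $\delta$ small enough and adding gives the bound on $p_k$.

Now $Z'=\sum_kp_k\ell_k\ell_k^\top$, where $\Delta_k\ell_{k,i}$ is the minor on rows $1,\dots,k-1,i$ and columns $1,\dots,k$. The column bound gives $|\ell_{k,i}|\trianglelefteq C_1$, and the row bound gives $|p_k\ell_{k,i}|\trianglelefteq C_1\omega_i$, with $C_1=C_3(4/\epsilon_0)^D$. This constant does not depend on the longer sum, so it does not grow from node to node.

The slack grows by a factor of at most $4DC_2$ per node. A choice of $\epsilon_0=2^{-\mathrm{poly}}$ therefore keeps it below $\epsilon$. At a $1\times1$ node, $Z+\epsilon_Z\omega=p_1$ is available. ∎

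### A.3 Proof of Lemma 2

We interpret $|a|\lesssim u$ as $|a|\trianglelefteq H^Eu$, where $2\trianglelefteq H$ and $E$ is a power of two. Outside all case distinctions, $H=2$. An exponent can be raised to a larger power of two at logarithmic cost, because $H^E-1=(H-1)(H+1)(H^2+1)\cdots(H^{E/2}+1)$.

Steps of types 1, 2 and 4 multiply the exponent by at most $2^{\mathrm{poly}}$. For type 4, take $u'=H^Eu$.

For a step of type 3, put $G=H^E$, so that $\varphi_1\sqcap\varphi_2\trianglelefteq G$. In branch $i$ use the base $H_i=G+\varphi_i$. The assumption and all earlier statements then hold with exponent $1$. Suppose that both branches end with $|a|\trianglelefteq H_i^{E'}u$.

Expanding the product $H_1H_2$ gives
$$H_1\sqcap H_2\trianglelefteq G+\varphi_1\sqcap\varphi_2\trianglelefteq2G .$$
Lemma 1(d), applied to reciprocals, gives $H_1^{E'}\sqcap H_2^{E'}\trianglelefteq(8G)^{E'}$. By lemma 1(c), $|a|\trianglelefteq H^{8EE'}u$.

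Each branch is used once, so $\log E$ is bounded by the total length times a polynomial. Every step therefore costs polynomially many nodes. At the end take $K=2^E$. ∎

### A.4 Proof of Lemma 3

The bound $|a|\trianglelefteq C$ follows from lemma 1(b).

Replace a Boolean gate of bounded fan-in by its multilinear extension. The output and its complement are sums of products of the inputs and their complements, so the output is a soft bit. Each summand of its error contains a factor $b\bar b$ for some input $b$. Hence every output of a polynomial-size Boolean circuit has error $\trianglelefteq C\gamma$.

The full-adder identity $x+y+z=\text{sum}+2\cdot\text{carry}$ is multilinear, so it holds exactly for soft bits. Ripple adders and array multipliers therefore compute exactly with numbers written in soft binary digits.

Write $a$ as the difference of two $\{+,\times\}$ circuits. A sum needs one more digit than its longer argument, and a product needs the digits of both arguments together. Since the formal degree is polynomial, both circuits have expansions of some polynomial length $n$.

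Adding the first expansion, the digitwise complement of the second, and $1$ gives $a+2^n=2^nc+\sum_{j<n}2^jc_j$. Put $p=\sum2^jc_j$ and $q=2^n-p=1+\sum2^j\bar c_j$. Then
$$a=cp-\bar cq .$$

**(a)** The function $\nu=cp+\bar cq$ is a combination, with positive integer coefficients, of the soft bits $cc_j$, $\bar c\bar c_j$ and $\bar c$. Let $\chi=\chi(a)$ be their disjunction, that is, one minus the product of their complements. Then $\chi\trianglelefteq\nu\trianglelefteq C\chi$ and $|a|\trianglelefteq\nu$.

Define $a^*=(c-\bar c)/(\nu+\bar\chi)$. Since $1\trianglelefteq\nu+\bar\chi$, we have $|a^*|\trianglelefteq1$. The remaining claim follows from
$$aa^*-\chi=\frac{\nu\bar\chi-\chi\bar\chi-2^{n+1}c\bar c}{\nu+\bar\chi}.$$

**(b)** Multiply $a+\frac12+\gamma$ by $\bar c$, and use $\bar ca=2^nc\bar c-\bar cq$. This gives $\frac12\bar c\trianglelefteq\bar c(q-\frac12)\trianglelefteq C\gamma$. The claim follows from $a=\nu-2\bar cq$.

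**(c)** Choose a small constant $B$ with $W_{ii}+1\trianglelefteq B$. By proposition 1, both functions $(By\pm\mathbf e_i)^\top W(By\pm\mathbf e_i)+1$ are available. Hence so are both functions $\pm(Wy)_i+\frac12+B\gamma$. Apply (b) to each, with $B\gamma$ in place of $\gamma$. ∎

### A.5 Proof of Lemma 4

We use the standard identities $q_d=0$, $\operatorname{tr}(Gq_{k-1})=ke_k$ and $\operatorname{adj}(I+tG)=\sum_kq_kt^k$. Writing $\chi_i=\chi(e_i(S))$, define
$$S^\sharp=\sum_{k\ge1}\chi_k\prod_{i>k}\bar\chi_i\cdot e_k(S)^*\,q_{k-1}(S),\qquad P=SS^\sharp .$$
In the case of rank $r$, we get $I-P\equiv e_r^*q_r(S)$ and $\operatorname{tr}P\equiv r$.

Since $e_i\equiv0$ for $i>r$, the identity $q_d=0$ gives $S^{d-r}q_r(S)\equiv0$. So the symmetric matrix $Y=Sq_r(S)$ satisfies $Y^d\equiv0$. If $Y^{2j}\equiv0$, then each column $y$ of $Y^j$ has $y^\top y\equiv0$, and lemma 3(c) gives $Y^j\equiv0$. Hence $Y\equiv0$. It follows that $PS\equiv S$ and $P^2\equiv P$.

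**(a)** Fix $t\in\{1,\dots,2d\}$. Put $D=I-P+tP$ and $Z=I-P+t^{-1}P+G$. Then $DZ\equiv I+tG$ and $DP\equiv tP$. Since $\operatorname{tr}P^j\equiv r$ for $1\le j\le d$, Newton's identities give $\det D\equiv t^r$. Therefore
$$\sum_kt^kq_k(G)P\equiv\operatorname{adj}(Z)\operatorname{adj}(D)P\equiv t^{r-1}\operatorname{adj}(Z)P .$$
The right side is a Laurent polynomial in $t$ with exponents between $r-d$ and $r-1$. Interpolating over the $2d$ values of $t$ gives $q_k(G)P\equiv0$ for $k\ge r$.

**(b)** By (a), $(k+1)e_{k+1}(G)=\operatorname{tr}(q_k(G)G)\equiv0$ for $k\ge r$. This bounds the rank. For $r\ge1$, (a) also gives $e_r(G)S\equiv Gq_{r-1}(G)S$. If $G$ has rank $r$, multiply by $e_r(G)^*$. For $r=0$ we have $S\equiv0$.

**(c)** Each column $y$ of $U^\top q_r(S)$ has $y^\top Wy\equiv0$. By lemma 3(c), $q_r(S)UW\equiv0$, so $(I-P)UW\equiv0$. ∎

### A.6 Proof of Theorem 1

We may assume that no $X_v$ is identically zero. Let $r_v$ be the rank of $X_v(\mathbf 1)$, and process the nodes in topological order.

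#### Step 1: slots and candidates

Node $v$ has $r_v$ *slots*. Slot $k$ will have an available *level* $\Omega_{v,k}$ and a matrix $M_{v,k}(\beta)$, where $\beta=(\beta_{v,k,c})$ is a family of soft bits. A leaf $z$ has $\Omega=z$ and $M=1$.

The *candidates* $c$ of an internal node are as follows.

- For $\otimes$, they are the pairs $(i,j)$ of child slots, with $\Theta_c=\Omega_{u,i}\Omega_{w,j}$ and $W_c=M_{u,i}\otimes M_{w,j}$.
- For $\oplus$, they are the slots of either child. Here $\Theta_c$ is the level of that slot, and $W_c$ is $M_{u,i}\oplus0$ or $0\oplus M_{w,j}$.

For soft bits $b=(b_c)$, define
$$S_v(b,\beta)=\sum_cb_c\,A_vW_c(\beta)A_v^\top,\qquad M_{v,k}(\beta)=S_v(\beta_{v,k,\cdot},\beta).$$
These are matrices of soft integers, computed by balanced circuits with unit weights. By induction, their columns and those of $A_vW_c$ lie identically in the range of $X_v(\mathbf1)$.

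Sort the candidates of $v$ as $\Theta_{(1)}\gtrsim\dots\gtrsim\Theta_{(J_v)}$. The *scores* of $v$ are its levels, the $\Theta_c$ and the $\Theta_{(j)}$. Let $J\ge4$ be a power of two that bounds every $J_v$. Let $L$ bound the total number of ordered pairs of scores that belong to a common node.

**Claim 1.** *Suppose that $b',\beta'$ have errors $\lesssim\gamma$. Let $b,\beta$ be any soft bits with $b\equiv bb'$ and $\beta\equiv\beta\beta'$ entrywise. Then $b_cA_vW_c(\beta)\sqsubseteq S_v(b',\beta')$ for each $c$, and hence $S_v(b,\beta)\sqsubseteq S_v(b',\beta')$.*

*Proof.* By induction over the nodes, $W_c(\beta)\equiv W_c(\beta')B$ for a bounded $B$. Lemma 4(c), with $W=\bigoplus_cb'_cW_c(\beta')$ and $U=[A_v\cdots A_v]$, gives $b'_cA_vW_c(\beta')\sqsubseteq S_v(b',\beta')$. Multiply on the right by $b_cB$. ∎

#### Step 2: charts

A *chart* consists of an available $\sigma\gtrsim1$, a power of two $m$, and a set of scores that it *covers*. For covered scores $a,b$ of a common node, including $a=b$, define
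$$[a,b]=\frac{\sigma^2a^m}{\sigma^2a^m+b^m},\qquad\gamma=\sum_{(a,b)}\Big(\sigma^2(a/b)^m\ \sqcap\ \sigma^{-2}(b/a)^{mJ}\Big).$$

- A function $x$ is *slight* if $x^{mJ}\lesssim\gamma\sigma^2$.
- The score $a$ *reaches* $b$ if $b/a$ is slight. Two scores are *tied* if each reaches the other.
- The score $a$ is *below* $b$ if $\sigma^2(a/b)^m\lesssim\gamma$.

The chart is *degenerate* if $\gamma\gtrsim1$. In that case all congruences between bounded functions hold. **Every condition derived about a chart is understood with the alternative "or the chart is degenerate".**

Charts have four properties.

**(C1)** *Either $a$ is below $b$ and $[a,b]\equiv0$, or $a$ reaches $b$ and $[a,b]\equiv1$.*

The dichotomy is the statement that one summand of $\gamma$ is $\lesssim\gamma$. The pair $(a,a)$ gives $1\lesssim\gamma\sigma^2$. So every $x\lesssim1$ is slight, and every slight $x$ has $x^m\lesssim\gamma\sigma^2$. The two congruences follow.

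**(C2)** *If $b/a$ is $\lesssim$ a product of at most $J$ slight factors, then $a$ is not below $b$.*

Indeed, taking a $J$-th root gives $(b/a)^m\lesssim\gamma\sigma^2$. If $a$ were below $b$, we would get $1\lesssim\gamma^2$. In particular, reaching is a total preorder. Similarly, if $b/a\approx\sigma$ then $a$ is below $b$, since $\sigma^{mJ}\lesssim\gamma\sigma^2$ forces $\gamma\gtrsim1$.

**(C3)** *Fix $\sigma$ and $m_0$. Among the charts with $m_l=m_0(4J)^l$, for $0\le l\le L$, one has $\gamma\lesssim1/\sigma$.* This holds without the alternative of degeneracy.

Sort the ratios $b/a$ as $x_{(1)}\gtrsim x_{(2)}\gtrsim\cdots$. Take the first $l$ with $x_{(l+1)}^{m_lJ}\lesssim\sigma$, or let $l$ be the length of the list if there is none. If $l>0$, then $x_{(l)}^{m_l}\gtrsim\sigma^4$. Every ratio is $\gtrsim x_{(l)}$ or $\lesssim x_{(l+1)}$, so its summand is $\lesssim1/\sigma$.

**(C4)** *Of two charts, one is coarser: on the scores they both cover, reaching in the other implies reaching in it.*

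Suppose that $\sigma^{m'}\lesssim\sigma'^{\,m}$, the other case being symmetric. If $a$ reaches $b$ in the first chart and is below $b$ in the second, then
$$\sigma'^{\,2m}/\gamma'^{\,m}\lesssim(b/a)^{mm'}\lesssim\gamma^{m'}\sigma^{2m'}.$$
So one of the charts is degenerate.

In a chart we use the bits $\beta_{v,k,c}=[\Theta_c,\Omega_{v,k}]$. For a score $a$ of $v$ we write $S_a=S_v(([\Theta_c,a])_c,\beta)$, so that $M_{v,k}=S_{\Omega_{v,k}}$. At a leaf, $S_a=1$.

#### Step 3: the levels

For $j<J_v$ let $\sigma_j=\Theta_{(j)}/\Theta_{(j+1)}$. Consider the charts with parameters $(\sigma_j,(4J)^l)$, for $0\le l\le L$. They cover all earlier nodes, and the sorted and unsorted candidates of $v$. Let $\gamma_{j,l}$ and $S_{j,l}$ be their values of $\gamma$ and $S_{\Theta_{(j)}}$. Define
$$\varphi_{j,k}=1+\sigma_j\Big(1\sqcap\mathop{\sqcap}_{l}\Big(\gamma_{j,l}+\sum_{i\ge k}\chi(e_i(S_{j,l}))\Big)\Big),\qquad\Omega_{v,k}=\Theta_{(J_v)}\prod_{j<J_v}\varphi_{j,k}.$$
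Then $1\lesssim\varphi_{j,k}\lesssim\sigma_j$ and $\Omega_{v,1}\gtrsim\Omega_{v,2}\gtrsim\cdots$.

**Claim 2.** *Let a chart cover all scores of $v$ and of the earlier nodes. For each score $a$ of $v$ and each $k\le r_v$, the matrix $S_a$ has rank at least $k$ if and only if $\Omega_{v,k}$ reaches $a$.*

*Proof.* We use induction on $v$, simultaneously for the polynomially many charts that occur in this appendix. Leaves are trivial. Call $j$ a *break* of a chart if $\Theta_{(j+1)}$ is below $\Theta_{(j)}$, or if $j=J_v$.

*(i) The rank at a break does not depend on the chart.* Take two charts that cover the earlier nodes and the candidates of $v$, and let $j<J_v$ be a break of both. Mark the coarser chart by primes, and work modulo $\gamma+\gamma'$. Claim 1 gives $S_{\Theta_{(j)}}\sqsubseteq S'_{\Theta_{(j)}}$.

For the converse, take a slot $i$ of a child $u$. Let $p$ be the last slot whose level is tied with $\Omega_{u,i}$ in the coarser chart. By induction, $M'_{u,i}\equiv M'_{u,p}$ has rank $p$, and $M_{u,p}$ has rank at least $p$. Since $M_{u,p}\sqsubseteq M'_{u,p}$, lemma 4(b) gives $M'_{u,i}\sqsubseteq M_{u,p}$.

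Now let $\Theta_c$ reach $\Theta_{(j)}$ in the coarser chart. Replace each child slot in $c$ by its slot $p$, obtaining a candidate $\hat c$. By (C2), $\Theta_{\hat c}$ also reaches $\Theta_{(j)}$ in that chart. Since $j$ is a break, $\Theta_{\hat c}\lesssim\Theta_{(j+1)}$ is excluded, so $\Theta_{\hat c}\gtrsim\Theta_{(j)}$. Thus
$$A_vW'_c\equiv A_vW_{\hat c}B\sqsubseteq S_{\Theta_{(j)}}$$
for a bounded $B$. Summing over $c$ proves the converse inclusion, so the ranks agree.

*(ii) The factors at a break.* Fix the chart of the claim. Let $\rho_j$ be the rank of $S_{\Theta_{(j)}}$ at a break $j$. If $j<J_v$, then by (C2) it is also a break of each chart $(\sigma_j,(4J)^l)$.

If $\rho_j\ge k$, then by (i) each $l$ has $\gamma_{j,l}\gtrsim1$ or $\operatorname{rank}S_{j,l}\ge k$. Hence $\varphi_{j,k}\approx\sigma_j$.

If $\rho_j<k$, use (C3) to choose $l$ with $\gamma_{j,l}\lesssim1/\sigma_j$. Either this chart is degenerate, so that $\sigma_j\approx1$, or $\operatorname{rank}S_{j,l}<k$. In both cases $\varphi_{j,k}\approx1$.

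*(iii) The ranks increase to $r_v$.* By claim 1 and lemma 4(b), $\rho_j$ is nondecreasing along the breaks. It is at most $r_v$, because $e_i$ vanishes identically for $i>r_v$. For each child $u$, we have $M_{u,r_u}\sqsubseteq X_u(\mathbf1)$, and both matrices have rank $r_u$. So $X_u(\mathbf1)\sqsubseteq M_{u,r_u}$. Claim 1 then gives $X_v(\mathbf1)\sqsubseteq S_{\Theta_{(J_v)}}$, and $\rho_{J_v}=r_v$.

*(iv) Conclusion.* Let $j$ be the first break with $\rho_j\ge k$. We have
$$\Omega_{v,k}/\Theta_{(j)}=\prod_{i<j}\varphi_{i,k}\prod_{j\le i<J_v}(\varphi_{i,k}/\sigma_i).$$
A factor at a break is $\approx1$, by (ii). At any other index $\sigma_i$ is slight, and so are the factor and its reciprocal. By (C2), $\Omega_{v,k}$ is tied with $\Theta_{(j)}$.

Consequently every score $a$ of $v$ is tied with $\Theta_{(i)}$ for some break $i$, and $S_a\equiv S_{\Theta_{(i)}}$. Finally, $\Omega_{v,k}$ reaches $a$ exactly when $j\le i$, which holds exactly when $\rho_i\ge k$. ∎

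This derivation has polynomial length. Each instance of claim 2 is a condition that is derived once and then reused. Each case distinction fixes a bounded number of indices. A first or last index is found by a scan that carries the disjunction of its possible outcomes.

#### Step 4: the final charts

Let $\zeta$ be a new variable. The *final charts* cover all nodes, and have $\sigma=1+\zeta$ and $m=(4J)^{L+l}$, for $0\le l\le L$. Let $\gamma_l$ be their values of $\gamma$. In final chart $l$, let $M$ be the scalar slot matrix of the root, and put
$$a_{v,k}=\sum_{i\ge k}e_i(M_{v,k})^2,\qquad\Phi=\prod_{v,k}a_{v,k},\qquad g_l=\Phi^{2h-2},\qquad g'_l=g_lM .$$

By claim 2, $M_{v,k}$ has rank at least $k$. If $a_{v,k}\equiv0$, then lemma 3(c) contradicts this. So every $a_{v,k}$, and likewise $M$, has a bounded inverse modulo $\gamma_l$. Hence $\chi(g_l)\equiv\chi(g'_l)\equiv1$.

Proposition 1 makes $g_l+\frac12$ and $g'_l+\frac12$ available. By lemma 2, lemma 3(b) and (C3), there is a large constant $K_0$ with
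$$1-K_0\gamma_l\trianglelefteq g_l,\qquad1-K_0\gamma_l\trianglelefteq g'_l,\qquad\Gamma:=\Big(\sum_l1/\gamma_l\Big)^{-1}\trianglelefteq K_0/\sigma .$$
Now substitute for $\zeta$ the constant that gives $\sigma=2(L+1)K_0^2$. The weights $\pi_l=\Gamma/\gamma_l$ sum to one, and
$$\tfrac12\trianglelefteq g:=\sum_l\pi_lg_l,\qquad\tfrac12\trianglelefteq\sum_l\pi_lg'_l .\tag{1}$$

#### Step 5: new coordinates

Fix a final chart with bits $\beta^*$, an internal node $v$ and a candidate $c$. Write $M_k=M_{v,k}(\beta^*)$, and define
$$\Pi_k=\sum_{i\ge k}e_i(M_k)q_i(M_k)=a_{v,k}I-M_kY_k,\qquad Y_k=\sum_{i\ge k}e_i(M_k)q_{i-1}(M_k).$$
Put $R_0=A_vW_c(\beta^*)$ and $R_k=\Pi_kR_{k-1}$. The columns of these matrices lie in the range of $X_v(\mathbf1)$. By the Cayley–Hamilton theorem on that space, $R_{r_v}=0$ identically. Telescoping gives the exact identity
$$\Big(\prod_ka_{v,k}\Big)A_vW_c=\sum_kM_kT_{k,c},\qquad T_{k,c}=\Big(\prod_{i>k}a_{v,i}\Big)Y_kR_{k-1}.\tag{2}$$

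**Claim 3.** *$|R_{k-1}|\lesssim\Omega_{v,k}/\Theta_c$ entrywise.*

*Proof.* The matrix $R_{k-1}$ is bounded, so we may assume $\Theta_c\gtrsim\Omega_{v,k}$. Put $\sigma=1+\Theta_c/\Omega_{v,k}$. By (C3), choose a chart that covers all nodes, with this $\sigma$, with $m\le(4J)^L$, and with $\gamma\lesssim1/\sigma$. Let $\beta$ be its bits. It suffices to show $R_{k-1}\equiv0$.

Suppose that a candidate is below a level in this chart, and let $x$ be the ratio of the former to the latter. Then $x^m\lesssim\gamma\lesssim1$. The final chart has an exponent $m^*\ge m$ and a constant first parameter, so its corresponding bit is $\lesssim x^{m^*}\lesssim\gamma$. Hence $\beta^*\equiv\beta^*\beta$.

Let $S=S_{\Theta_c}$ have rank $p$. By (C2), $\Omega_{v,k}$ is below $\Theta_c$. By claim 2, $p<k$, and $\Omega_{v,i}$ reaches $\Theta_c$ for all $i\le p$. Claim 1 now gives $R_0\sqsubseteq S$, and $M_i\sqsubseteq S$ for $i\le p$.

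If $p=0$, then $R_0\equiv0$. Otherwise $R_{p-1}\sqsubseteq S$, and $\Pi_pS\equiv0$ by lemma 4(a). So $R_p\equiv0$, and therefore $R_{k-1}\equiv0$. ∎

Splitting on whether $\Theta_c\lesssim\Omega_{v,k}$ also gives $\beta^*_{v,k,c}\lesssim\Theta_c/\Omega_{v,k}$. The entries of $T_{k,c}$ are soft integers, so they are bounded by a small constant. By lemmas 2 and 1(c), one large constant $K$ serves all nodes and all final charts in
$$|T_{k,c}|\trianglelefteq Ct_{k,c},\qquad\beta^*_{v,k,c}\trianglelefteq2t'_{k,c},\tag{3}$$
where $t_{k,c}=1\sqcap(K\Omega_{v,k}/\Theta_c)$ and $t'_{k,c}=1\sqcap(K\Theta_c/\Omega_{v,k})$.

#### Step 6: removing the large constant

Choose a power of two $N\le2^{\mathrm{poly}}$ with $2^N\ge K$. In everything built so far, substitute $z^N$ for each variable $z$, using repeated squaring. Relations (1)–(3) are preserved. The matrices $X_v$ and the polynomial $f$ are left unchanged.

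Define available weights by $\omega=\omega'=z$ at a leaf, and
$$\omega_{v,k}=\sum_ct_{k,c}\,\theta_c,\qquad\frac1{\omega'_{v,k}}=2r_v\sum_c\frac{t'_{k,c}}{\theta'_c}.$$
Here $\theta_c$ and $\theta'_c$ are formed from the children's $\omega$ and $\omega'$ in the way that $\Theta_c$ is formed from $\Omega$.

Lemma 1(d), together with $t^N\trianglelefteq t$ and $t'^N\trianglelefteq t'$, gives by induction
$$\omega_{v,k}^N\trianglelefteq(8J^3)^{Nh_v}\,\Omega_{v,k},\qquad(\omega'_{v,k})^{-N}\trianglelefteq(8J^3)^{Nh_v}/\Omega_{v,k}.$$
Multiply these at the root and apply lemma 1(a) $\log N$ times. The root weights then satisfy
$$\omega\trianglelefteq(8J^3)^{2h}\,\omega' ,\tag{4}$$
and this constant is small.

#### Step 7: assembling the circuit

Fix a final chart $l$. Put $\alpha_{k,c}=\omega'_{v,k}\beta^*_{v,k,c}/\theta'_c$. By (3), $\alpha_{k,c}\trianglelefteq1/r_v$.

Give every node an extra slot $0$, and extend the candidates to include child slots $0$. For the new candidates set $\alpha_{k,c}=0$ when $k\ge1$. For all candidates set $\alpha_{0,c}=1-\sum_{k\ge1}\alpha_{k,c}$. Thus $\alpha$ is an available conditional distribution of the slot given the candidate.

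At a leaf put $X_{v,1}=z$ and $X_{v,0}=0$. At an internal node put
$$X_{v,k}=\sum_c\alpha_{k,c}\,A_vX_cA_v^\top,\tag{5}$$
where $X_c$ is formed from the children's slots in the way that $W_c$ is. By induction, $\sum_{k\ge0}X_{v,k}=X_v$, and $X_{v,k}=\omega'_{v,k}M_{v,k}$ for $k\ge1$. Slot $0$ of the root therefore holds $f-\omega'M$.

Let $F_v=[M_{v,1}\cdots M_{v,r_v}]$, and give the columns of block $k$ the weight $\omega_{v,k}$. Each column of $F_u\circ F_w$ is a column of some $W_c$, and has weight $\theta_c$. Multiplying (2) by further factors $a_{v',k}$, we obtain a matrix $T_v$ of soft integers with
$$F_vT_v=\Phi\,A_v(F_u\otimes F_w)\qquad\text{or}\qquad F_vT_v=A_v\big(\Phi^{h_v-h_u}F_u\oplus\Phi^{h_v-h_w}F_w\big),$$
according to the type of $v$. By (3), its entries are bounded by $Ct_{k,c}$. Since $t_{k,c}\trianglelefteq1$ and $t_{k,c}\trianglelefteq\omega_{v,k}/\theta_c$, the matrix $T_v$ meets the requirements of def. 4.

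Define $\tilde X_{v,k}$ by recursion (5), with $T_v$ in place of $A_v$. This is a balanced circuit with polynomial size, dimensions and height. By induction,
$$F_v\tilde X_{v,k}F_v^\top=\Phi^{2h_v-2}X_{v,k}.$$
At the root, $F_v$ is the soft integer $M$. Proposition 1, applied to slot $0$, therefore makes
$$g_lf-\omega'g'_l+\epsilon\omega$$
available, where we take $\epsilon=\frac12(8J^3)^{-2h}$.

Finally, we have the identity
$$gf=\sum_l\pi_l\big(g_lf-\omega'g'_l+\epsilon\omega\big)+\omega'\Big(\sum_l\pi_lg'_l-\tfrac12\Big)+\Big(\tfrac12\omega'-\epsilon\omega\Big).$$
The first summand was just constructed. The second is available by (1), and the third by (4). By (1), $g$ is available and nonzero. The quotient $gf/g$ computes $f$, and the total number of nodes is polynomial. ∎
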